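\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bF}{\mathbf{F}}
\DeclareMathOperator{\dist}{dist}

\title{A robustly complete contract negotiation scheme\\ for polynomial systems on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a negotiation scheme for assume-guarantee contracts that terminates on every connectivity graph and is complete up to a robustness margin. It applies to interconnected closed-loop polynomial systems with compact safe regions. Given $\eta>0$, the scheme solves local convex sum-of-squares (SOS) programs. It either certifies safety or proves that no compatible invariant guarantee sets with margin $\eta$ exist, whatever their shape. Under uniform bounds on the in-degrees, state dimensions and vector fields, the number and size of the programs solved by one subsystem are polynomial in $1/\eta$ and independent of the number $N$ of subsystems. The earlier scheme of Tan, Papachristodoulou and Dimarogonas has completeness guarantees only for acyclic or homogeneous interconnections, and only within one-parameter families of sets. With overlapping contracts we also obtain completeness with respect to safety itself, for systems that settle within a fixed time into a robustly recurrent product set. Every such system that is safe with a fixed clearance is certified by $O(N)$ programs of bounded size. The degree bounds are worst-case and large, and the two examples are analytical.
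\end{abstract}

\section{Introduction}

A dynamical system is safe if none of its trajectories leaves a prescribed region. Barrier functions prove this without computing trajectories \cite{prajna,ames}, and for polynomial dynamics they can be sought by sum-of-squares (SOS) programming. For a single system, converse results show that certificates exist, or can be computed, once safety holds with some robustness \cite{ratschan,liu}. The computations grow rapidly with the state dimension, so they cannot be applied directly to a large network.

Compositional methods work with one subsystem at a time. Small-gain theorems combine local input-to-state safety estimates \cite{wang}, and monotonicity can be used to learn local certificates \cite{alavi}. Assume-guarantee contracts (AGCs) express the same idea through sets: a subsystem promises to remain in a guarantee set as long as its neighbors remain in theirs. This circular reasoning is sound in continuous time under mild conditions \cite{saoud}, and robust invariance of a given product set is equivalent to the corresponding local conditions \cite{dekkaki}. The remaining difficulty is to find the sets.

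Algorithms for this task usually search a parameterized family. Examples are the epigraph method of \cite{chen}, the convex parameterization for linear systems in \cite{ghasemi}, and the quantitative approach for finite transition systems in \cite{eqtami}. The resilience-based iteration of \cite{monir} treats finite-horizon specifications in discrete time. It is correct when it terminates, and for two subsystems its assumptions are maximal among balls.

The closest work is that of Tan, Papachristodoulou and Dimarogonas \cite{tpd}. There, each assumption and each guarantee is a level set of a given polynomial, and neighbors negotiate the levels through local SOS programs. On acyclic graphs the negotiation terminates and is complete within this family \cite[Prop.~5]{tpd}. For homogeneous systems it is complete among identical contracts, possibly in the limit of infinitely many iterations \cite[Prop.~6]{tpd}. In the general case only soundness is established \cite[Prop.~7]{tpd}, and a complete algorithm is left as an open problem.

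In this work we solve that problem for compact safe regions, up to an arbitrarily small robustness margin, and we remove the parameterization. The results are as follows.
\begin{enumerate}
\item On any graph, with heterogeneous polynomial subsystems, our negotiation terminates and is sound. It succeeds whenever compatible invariant guarantee sets with margin $\eta$ exist, and these may be arbitrary closed sets. Under uniform local bounds, the work per subsystem does not depend on the size of the network (Theorem~\ref{thm:main}).
\item Suppose that the initial sets lie in the interior of the safe regions. Then any compatible contracts certified as in \cite{tpd} yield a positive margin. Our scheme therefore succeeds in finitely many steps whenever such contracts exist (Corollary~\ref{cor:tpd}).
\item Suppose that the network settles within time $T$ into a robustly recurrent product set and is safe with clearance $\mu$. Then contracts on overlapping neighborhoods exist, with a radius and a margin independent of the size of the network, and the negotiation certifies safety (Theorem~\ref{thm:safety}). Merging subsystems into disjoint groups, as suggested in \cite{tpd}, cannot achieve this (Section~\ref{sec:ex2}).
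\end{enumerate}

Several ingredients come from earlier work. Growing the guarantees from the initial sets is the fixed-point principle of thread-modular verification \cite{flanagan}. Integral objectives over discounted differential inequalities are used for single systems in \cite{korda}. Explicit polynomial penalties take the place of unknown multipliers in proofs of Putinar's theorem \cite{schweighofer}. Overlapping decompositions go back to \cite{ikeda}. The proof of Theorem~\ref{thm:safety} combines a Yoshizawa-type supremum \cite{yoshizawa} with the classical bound on the speed of propagation in lattices \cite{marchioro}, and it is related in spirit to finite-step small-gain theorems \cite{noroozi}. Our main technical contribution is a convex local program, with a fixed quadratic penalty, whose solution approximately dominates every Lipschitz solution at every point. As a result, the negotiation never discards a robust contract that it has not yet found.

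\section{Notation and Preliminaries}

\textit{Notation:} The Euclidean norm is $|\cdot|$. For a nonempty set $S$, let $[S]_\eta=\{z:\dist(z,S)\le\eta\}$, and let $S^c$ be its complement. A \emph{cube} is a set $[-1,1]^k$. Unless a domain is given, inequalities between functions are meant on the cube of their variables, and $\langle f\rangle$ is the mean value of $f$ on that cube. A function on a cube is \emph{$\Lambda$-regular} if it is $\Lambda$-Lipschitz in each scalar variable. In a directed graph $(\I,\mathcal E)$ without self-loops, $N(i)$ is the set of parents of $i$. We write $A_i^k$ for the set of nodes from which $i$ is reached by a path of length at most $k$, so that $A_i^0=\{i\}$.

\subsection{Systems and interconnections}

We consider closed-loop subsystems $G_i$, $i\in\I=\{1,\dots,N\}$, with states $x_i\in\mathbb R^{n_i}$, outputs $y_i=o_i(x_i)$ and dynamics
\begin{equation}\label{eq:sys}
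\dot x_i=F_i(x).
\end{equation}
Here $F_i$ depends only on $x_i$ and on the internal input $(y_j)_{j\in N(i)}$. Each subsystem has an initial set $X_i^0$ and a safe region $\Q_i$.

\begin{definition}
The interconnected system is \emph{safe} if every solution from $X^0=\Pi_iX_i^0$ stays in $\Pi_i\Q_i$ for all $t\ge0$. It is safe \emph{with clearance} $\mu>0$ if these solutions satisfy $\dist(x_i(t),\Q_i^c)\ge\mu$ for all $i$ and all $t\ge0$.
\end{definition}

\subsection{Assume-guarantee contracts with a margin}

An invariance AGC (iAGC) in the sense of \cite{saoud,tpd} is given by sets $(\underline W_i,\underline X_i,\underline Y_i)$. It states that, starting from $X_i^0$, the state stays in $\underline X_i$ and the output stays in $\underline Y_i$ while the internal input stays in $\underline W_i$. Safety follows if these contracts hold and
\begin{equation}\label{eq:compat}
X_i^0\subseteq\underline X_i\subseteq\Q_i,\qquad \Pi_{j\in N(i)}\underline Y_j\subseteq\underline W_i,\qquad i\in\I;
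\end{equation}
see \cite[Prop.~4]{tpd}.

We use a robust version in which a guarantee may also involve nearby subsystems. Fix an integer radius $r\ge0$. The \emph{window} of $i$ is $A_i=A_i^r$, and its \emph{partners} are $P_i=A_i^{r+1}$. Note that $i\in P_i$. Put
\[
z_i=(x_j)_{j\in A_i},\qquad \bF_i=(F_j)_{j\in A_i},\qquad Z_i^0=\Pi_{j\in A_i}X_j^0 .
\]
The setting of \cite{tpd} corresponds to $r=0$, where $z_i=x_i$ and $P_i=\{i\}\cup N(i)$.

\begin{definition}\label{def:margin}
Let $0<\eta\le1$, and let $S_i$, $i\in\I$, be closed sets of window states. A continuous curve $x(\cdot)$ on an interval $[0,t_1]$ is \emph{admissible} for $i$ if $z_i(\cdot)$ is absolutely continuous, $|\dot z_i-\bF_i(x)|\le\eta$ almost everywhere, and $z_j(t)\in[S_j]_\eta$ for all $t$ and all $j\in P_i$. The sets are \emph{compatible contracts of radius $r$ and margin $\eta$} if, for every $i$,
\begin{enumerate}
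\item[(C1)] $Z_i^0\subseteq S_i$;
\item[(C2)] $z_i\in[S_i]_\eta$ implies $x_i\in\Q_i$;
\item[(C3)] along every admissible curve, $z_i(0)\in S_i$ implies $z_i(t)\in S_i$ for all $t$.
\end{enumerate}
\end{definition}

Thus each guarantee set must stay invariant when the dynamics are perturbed by $\eta$ and the partners exceed their guarantees by $\eta$. No smoothness or algebraic structure is required of the sets. Contracts with margin $\eta$ also have every smaller margin. By (C2), an admissible curve has $x_j\in\Q_j$ for all $j\in P_i$, and these are the only states on which $\bF_i$ depends.

\subsection{Sum-of-squares programs}

Let $\M_D$ be the cone of polynomials $\sigma_0+\sum_l\sigma_l(1-\xi_l^2)$, where the $\xi_l$ are the scalar variables involved, the $\sigma_l$ are SOS, and every term has degree at most $D$. Its members are nonnegative on the cube, and membership is a semidefinite constraint. We use the following effective form of Putinar's theorem.

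\begin{lemma}[{\cite[Thms.~8 and 11]{baldi}}]\label{lem:putinar}
For every $k$ there is a bivariate polynomial $\Psi_k$ with nonnegative coefficients and the following property. If a polynomial $f$ in at most $k$ variables satisfies $0<f_{\min}\le f\le f_{\max}$ on the cube, then $f\in\M_D$ for all $D\ge\Psi_k(\deg f,f_{\max}/f_{\min})$.
\end{lemma}

We also use the tensor Bernstein polynomial $\mathcal B_kf$ of a function on a cube of dimension at most $m$; see \cite{lorentz}. It has degree at most $mk$. Its value at $z$ is the expectation of $f$ at a random grid point with mean $z$ and coordinate variances at most $1/k$. Its partial derivatives are similar averages of difference quotients with step $2/k$. Two standard facts follow.
\begin{enumerate}
\item[(B1)] If $f$ is $\Lambda$-regular, then so is $\mathcal B_kf$, and $|\mathcal B_kf-f|\le m\Lambda/\sqrt k$.
\item[(B2)] If $f$ is $C^2$ with second partial derivatives bounded by $\Lambda'$, then $|\partial_l\mathcal B_kf-\partial_lf|\le C_m\Lambda'/\sqrt k$, where $C_m$ depends only on $m$.
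\end{enumerate}

\subsection{Problem formulation}

We address two problems.
\begin{enumerate}
\item[(P1)] Given $r$ and $\eta$, use finitely many local convex programs either to certify safety or to show that compatible contracts of radius $r$ and margin $\eta$ do not exist.
\item[(P2)] Identify safe systems for which such contracts exist with $r$ and $\eta$ independent of $N$.
\end{enumerate}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
Let $B_i=[-1,1]^{n_i}$ and $B=\Pi_iB_i$.
\begin{enumerate}
\item Each $F_i$ is a polynomial in $x$ of degree at most $d_F$. Moreover, $n_i\le n$ and $|N(i)|\le p$.
\item The sets $X_i^0\subseteq\Q_i\subseteq B_i$ are nonempty and compact, and the distances to $X_i^0$ and to $\Q_i^c$ can be evaluated.
\item There are $M,L>0$ such that, for all $x,x'\in B$,
\[
|F_i(x)|\le M,\qquad |F_i(x)-F_i(x')|\le L\max_{j\in A_i^1}|x_j-x_j'| .
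\]
\end{enumerate}
\end{assumption}

Every polynomial system with compact semialgebraic sets $\emptyset\ne X_i^0\subseteq\Q_i$ satisfies this after scaling. We also fix an arbitrary barrier gain $a>0$, and we call $(n,p,d_F,L,M,a)$ the \emph{local constants}. A quantity is \emph{polynomially bounded} if it is at most $C\eta^{-C}$, where $C$ depends only on the local constants and on $r$. Such a bound is independent of $N$.

\section{Proposed solutions}

Each subsystem publishes a polynomial $\bar v_i(z_i)$, called its \emph{offer}. The offer is near $0$ at states that the subsystem may visit and near $1$ at states that it claims to avoid. Offers only decrease, so guarantees only grow. We first describe the local program that revises an offer, and then the negotiation and its completeness.

\subsection{Local barrier function construction}

Let $\Delta=(p+1)^{r+1}$ and $m=n(p+1)^r$. Then $|P_i|\le\Delta$ and $\dim z_i\le m$. On $B$, the map $\bF_i$ is bounded by $\Delta M$ and is $\Delta L$-Lipschitz. Define
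\begin{equation}\label{eq:const}
\begin{gathered}
\rho=\frac{\eta}{3+a+\Delta L},\qquad \gamma=4\Big(a+\frac{\Delta M}{\rho}\Big),\qquad \theta=\frac{a}{8\gamma\Delta},\qquad \omega(t)=\frac t2\Big(\frac{t\rho}{8m}\Big)^m,\\
\tau=\omega(\theta),\qquad K=\lceil2/\tau\rceil,\qquad \delta=\frac{\theta}{4K},\qquad \varepsilon=\frac{\omega(\delta)}2 .
\end{gathered}
\end{equation}
We have $\rho<1/3$, $\theta\le1/32$ and $\varepsilon\le\theta/16$. Both $\rho$ and $\theta$ are of order $\eta$. Hence $K=O(\eta^{-2m-1})$, and $1/\varepsilon$ is polynomially bounded.

The initial set and the safe region enter through the $\rho^{-1}$-regular functions
\[
U_i(z_i)=\min\{1,\dist(z_i,Z_i^0)/\rho\},\qquad O_i(z_i)=\max\{0,1-\dist(x_i,\Q_i^c)/\rho\}.
\]
By (B1), their Bernstein polynomials of order $\lceil(4m/(\rho\theta))^2\rceil$ have error at most $\theta/4$. Adding constants gives $\rho^{-1}$-regular polynomials $v_i^0$ and $\ell_i$ with
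\begin{equation}\label{eq:obst}
U_i\le v_i^0\le U_i+\theta/2,\qquad O_i-\theta\le\ell_i\le O_i-\theta/2 .
\end{equation}
They are computed once. Let $d$ be at least their degree. An offer is \emph{valid} if it has degree at most $d$, is $\rho^{-1}$-regular, and takes values in $[-\theta,1+\theta]$ on the cube.

Given valid offers of its partners, subsystem $i$ forms the penalty
\[
\Phi_i(x)=\gamma\sum_{j\in P_i}\bar v_j(z_j)^2
\]
and solves the following program over polynomials $v(z_i)$ of degree at most $d$:
\begin{subequations}\label{eq:prog}
\begin{align}
\max\ &\langle v\rangle\notag\\
\text{s.t. }\ &\bar v_i-v\in\M_D,\qquad v-\ell_i\in\M_D,\label{eq:prog_a}\\
&\rho^{-1}\pm\partial_lv\in\M_D\quad\text{for all }l,\label{eq:prog_b}\\
&\Phi_i-\nabla v\cdot\bF_i-av\in\M_D.\label{eq:prog_c}
\end{align}
\end{subequations}
This is a semidefinite program, and its polynomials involve at most $\Delta m$ scalar variables. To \emph{solve} it means to report infeasibility, or to return a feasible point whose value is within $\varepsilon$ of the supremum. Every feasible point is a valid offer.

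The penalty encodes the assumption of the contract. Where a partner's offer is near $1$, the penalty is large enough to switch \eqref{eq:prog_c} off. Where all offers are of order $\theta$, it is of order $\gamma\Delta\theta^2$, which the choice of $\theta$ keeps below $a\theta$. The sum includes $j=i$, so the constraint also imposes nothing far outside the subsystem's own guarantee.

We show that maximizing the mean value nearly maximizes $v$ at every point.

\begin{lemma}\label{lem:mean}
Let $f\ge0$ be $2\rho^{-1}$-regular on a cube of dimension at most $m$, and let $0<t\le1$. If $\langle f\rangle\le\omega(t)$, then $f\le t$.
\end{lemma}
\begin{proof}
Suppose that $f(z)>t$. The cube contains a box with vertex $z$ and side length $t\rho/(4m)$. On this box $f>t/2$. The box occupies a fraction at least $(t\rho/(8m))^m$ of the volume, so $\langle f\rangle>\omega(t)$.
\end{proof}

Call a function $u(z_i)$ on the cube a \emph{candidate} if it is $\rho^{-1}$-regular and
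\begin{equation}\label{eq:cand}
\ell_i+\theta/4\le u\le\bar v_i,\qquad \nabla u\cdot\bF_i+au\le\Phi_i .
\end{equation}
The last inequality is required for almost every $z_i$ and all values of the other variables in their cube. A candidate need not be a polynomial.

\begin{proposition}\label{prop:local}
There are polynomially bounded integers $d^\star$ and $D^\star$, depending only on the local constants, $r$ and $\eta$, with the following property. Let $(d,D)=(d^\star,D^\star)$, let the offers be valid, and let $u$ be a candidate. Then:
\begin{enumerate}
\item Program \eqref{eq:prog} has a feasible point $v\ge u-\varepsilon$.
\item Every solution $v$ of \eqref{eq:prog} satisfies $v\ge u-\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $z=z_i$, and let $w$ collect the other variables. Below, $C\ge1$ denotes polynomially bounded numbers that do not depend on $s$, $u$, $d$ or the offers.

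Fix a smooth probability density $\chi$ with compact support in the open cube. For $0<s<1$ put
\[
u_s(z)=\int u(\zeta)\chi(\xi)\,d\xi,\qquad \zeta=(1-s)z+s\xi .
\]
The point $\zeta$ lies in the cube and differs from $z$ by at most $2s$ in each coordinate. The function $u_s$ is smooth, and $\nabla u_s(z)=(1-s)\int\nabla u(\zeta)\chi(\xi)\,d\xi$. Therefore
\[
|u_s-u|\le Cs,\qquad|\partial_lu_s|\le(1-s)/\rho,\qquad|\partial_l\partial_{l'}u_s|\le C/s .
\]
For the last bound, change the integration variable to $\zeta$ and differentiate the density.

Now integrate the differential inequality in \eqref{eq:cand}, taken at $(\zeta,w)$, against $\chi$. The functions $\nabla u$ and $\bF_i$ are bounded by $C$. The functions $\bF_i$ and $\Phi_i$ are $C$-Lipschitz, the latter because the offers are valid. We obtain
\[
\nabla u_s(z)\cdot\bF_i(z,w)+au_s(z)\le\Phi_i(z,w)+Cs .
\]

By (B1) and (B2), there is a polynomial $\pi$ of degree at most $Cs^{-4}$ with $|\pi-u_s|\le s$ and $|\partial_l\pi-\partial_lu_s|\le s$ for all $l$. Since $1/\rho>2$, there is a polynomially bounded $C_0\ge1$ such that
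\[
|\pi-u|\le C_0s,\qquad|\partial_l\pi|\le\rho^{-1}-s,\qquad\nabla\pi\cdot\bF_i+a\pi\le\Phi_i+C_0s .
\]
Choose $s=\min\{1,a\}\,\varepsilon/(4C_0)$. Let $d^\star$ be the larger of the degree bound for $\pi$ and the degree bound for the polynomials in \eqref{eq:obst}. Set $v=\pi-\varepsilon/2$. Then $u-\varepsilon\le v\le u-\varepsilon/4$, and
\[
\bar v_i-v\ge\frac\varepsilon4,\qquad v-\ell_i\ge\frac\theta4-\varepsilon\ge\varepsilon,\qquad\rho^{-1}\pm\partial_lv\ge s,\qquad\Phi_i-\nabla v\cdot\bF_i-av\ge\frac{a\varepsilon}4 .
\]
Each of these polynomials takes values in $[s,C]$ and has degree at most $2d^\star+d_F$. Lemma~\ref{lem:putinar} places all of them in $\M_{D^\star}$ for a polynomially bounded $D^\star$. This proves Claim 1).

Let $v$ now be a solution of \eqref{eq:prog}. At almost every point, the value and the gradient of $\max\{u,v\}$ agree with those of $u$ or with those of $v$. Hence $\max\{u,v\}$ is a candidate. By Claim 1), the supremum in \eqref{eq:prog} is at least $\langle\max\{u,v\}\rangle-\varepsilon$. It follows that
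\[
\langle\max\{u,v\}-v\rangle\le2\varepsilon=\omega(\delta).
\]
Lemma~\ref{lem:mean} gives $\max\{u,v\}-v\le\delta$, which is Claim 2).
\end{proof}

Contracts with a margin provide candidates through their distance functions. The proof uses the usual nearest-point argument for invariant sets \cite{clarke}.

\begin{proposition}\label{prop:dist}
Let $(S_i)_{i\in\I}$ be compatible contracts of radius $r$ and margin $\eta$, and put $u_i=\min\{1,\dist(\cdot,S_i)/\rho\}$. Then $O_i\le u_i\le U_i$. Moreover, for every $x\in B$ such that $u_i$ is differentiable at $z_i$,
\begin{equation}\label{eq:dist}
\nabla u_i\cdot\bF_i+au_i\le
\begin{cases}
\gamma/4&\text{if }u_j(z_j)=1\text{ for some }j\in P_i,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
(C1) gives $u_i\le U_i$. If $u_i(z_i)<1$, then (C2) gives $\dist(x_i,\Q_i^c)\ge\eta-\rho\ge\rho$, so $O_i(z_i)=0$. Thus $O_i\le u_i$. The left side of \eqref{eq:dist} never exceeds $\Delta M/\rho+a=\gamma/4$, which settles the first case.

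In the second case, $\dist(z_j,S_j)<\rho$ for all $j\in P_i$. If $z_i\in S_i$, then $u_i$ attains its minimum $0$ at $z_i$, and the left side vanishes. Otherwise, let $z'$ be a point of $S_i$ nearest to $z_i$, and put $\nu=(z_i-z')/|z_i-z'|$. Then $\nabla u_i(z_i)=\nu/\rho$.

Let $x'$ be obtained from $x$ by replacing $z_i$ with $z'$. Since $|x-x'|<\rho$, the window state of each $j\in P_i$ at $x'$ is within $2\rho<\eta$ of $S_j$. In particular, $x'\in B$ by (C2). Starting from $x'$, freeze the states outside $A_i$ and solve $\dot z=\bF_i+\eta\nu$. This curve is admissible for a short time, so $z(t)\in S_i$ by (C3). Hence $|z_i-z(t)|\ge|z_i-z'|$, and differentiation at $t=0$ gives $\nu\cdot\bF_i(x')+\eta\le0$. Consequently,
\[
\nu\cdot\bF_i(x)\le-\eta+\Delta L\rho\le-a\rho .
\]
Dividing by $\rho$ and using $u_i\le1$ completes the proof.
\end{proof}

\subsection{Contract negotiation on an arbitrary graph}

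In Algorithm~\ref{alg}, the set $\I_0$ contains the subsystems that must review their offers. A subsystem publishes a revision only if its mean value drops by more than $\tau$. The revision is sent to the subsystems that have it as a partner. For $r=0$, these are its children and itself. The only global operation is to detect termination.

\begin{algorithm}[ht]
\caption{\texttt{Contract negotiation on an arbitrary graph}}\label{alg}
\begin{algorithmic}[1]
\Require $G_i$, $X_i^0$, $\Q_i$ for $i\in\I$; radius $r$; margin $\eta$; degrees $d$, $D$
\State $\bar v_i\gets v_i^0$ for all $i$; \ $\I_0\gets\I$
\While{$\I_0\ne\emptyset$}
\State remove any index $i$ from $\I_0$
\If{\eqref{eq:prog} is infeasible}
\State \textbf{return} \texttt{False}
\EndIf
\State $v_i\gets$ a solution of \eqref{eq:prog}
\If{$\langle\bar v_i-v_i\rangle>\tau$}
\State $\bar v_i\gets v_i$; \ $\I_0\gets\I_0\cup\{k:i\in P_k\}$
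\EndIf
\EndWhile
\State \textbf{return} \texttt{True} and the barrier functions $h_i=\theta-v_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $r\ge0$ and $0<\eta\le1$. For every connectivity graph and every order of processing, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item It terminates. Each subsystem revises its offer at most $K=O(\eta^{-2m-1})$ times and solves at most $1+\Delta K$ programs.
\item If it returns \texttt{True}, then the interconnected system is safe. For $r=0$, the sets
\[
\underline X_i=\{x_i\in B_i:h_i(x_i)\ge0\},\qquad\underline Y_i=o_i(\underline X_i),\qquad\underline W_i=\Pi_{j\in N(i)}\underline Y_j
\]
define iAGCs that hold and satisfy \eqref{eq:compat}.
\item If it returns \texttt{False} with the degrees $(d^\star,D^\star)$ of Proposition~\ref{prop:local}, then there are no compatible contracts of radius $r$ and margin $\eta$.
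\end{enumerate}
The numbers $K$, $d^\star$ and $D^\star$ are polynomially bounded, and in particular independent of $N$.
\end{theorem}
\begin{proof}
All offers are valid, so $\langle\bar v_i\rangle$ stays in an interval of length less than $2$. A revision lowers this mean by more than $\tau$, so each subsystem makes at most $K$ revisions. Subsystem $i$ enters $\I_0$ once at the start, and afterwards only when one of its at most $\Delta$ partners makes a revision. This proves Claim 1).

Suppose that the algorithm returns \texttt{True}. Since $i\in P_i$, the last program solved by $i$ caused no revision. It also used the final offers of all partners of $i$. Lemma~\ref{lem:mean} and \eqref{eq:prog_a} give $0\le\bar v_i-v_i\le\theta$ for every $i$. We claim that, on $B$,
\begin{subequations}\label{eq:cert}
\begin{align}
z_i\in Z_i^0&\ \Longrightarrow\ h_i\ge\theta/2,\label{eq:cert_a}\\
h_i\ge0&\ \Longrightarrow\ x_i\in\operatorname{int}\Q_i,\label{eq:cert_b}\\
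h_j\ge0\text{ for all }j\in P_i&\ \Longrightarrow\ \nabla h_i\cdot\bF_i+ah_i\ge a\theta/2.\label{eq:cert_c}
\end{align}
\end{subequations}
The first implication follows from $v_i\le v_i^0$ and \eqref{eq:obst}. For the second, $h_i\ge0$ gives $O_i\le\ell_i+\theta\le v_i+\theta\le2\theta<1$, so $\dist(x_i,\Q_i^c)>0$. For the third, $h_j\ge0$ gives $-\theta\le\bar v_j\le2\theta$. Thus $\Phi_i\le4\gamma\Delta\theta^2=a\theta/2$, and \eqref{eq:prog_c} yields
\[
\nabla h_i\cdot\bF_i+ah_i=a\theta-(\nabla v_i\cdot\bF_i+av_i)\ge a\theta/2 .
\]

Consider a solution from $X^0$. Initially all $h_i$ are positive and $x\in\operatorname{int}B$. Suppose that there is a first time $t_1$ at which some $h_i$ vanishes or $x$ reaches the boundary of $B$. On $[0,t_1]$, \eqref{eq:cert_c} gives $\dot h_i\ge-ah_i$, so all $h_i$ are positive at $t_1$. By \eqref{eq:cert_b}, also $x(t_1)\in\operatorname{int}B$. This contradicts the choice of $t_1$. Hence the solution exists for all time and stays in $\Pi_i\Q_i$.

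For $r=0$, every input value in $\underline W_i$ is produced by parent states with $h_j\ge0$. The same argument then applies to $G_i$ alone and shows that its contract holds. Condition \eqref{eq:compat} follows from \eqref{eq:cert_a}, \eqref{eq:cert_b} and the definition of $\underline W_i$. This proves Claim 2).

For Claim 3), suppose that contracts with margin $\eta$ exist, and take $u_j$ from Proposition~\ref{prop:dist}. Let $k_j\le K$ be the number of revisions made so far by $j$. We show by induction on the iterations that every program is feasible and that
\begin{equation}\label{eq:inv}
\bar v_j\ge u_j-k_j\delta\qquad\text{for all }j\in\I .
\end{equation}
Initially $v_j^0\ge U_j\ge u_j$. Assume that \eqref{eq:inv} holds when $i$ is selected, and put $u=u_i-k_i\delta$. This function is $\rho^{-1}$-regular. Since $K\delta=\theta/4$,
\[
\ell_i+\theta/4\le O_i-\theta/4\le u\le\bar v_i .
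\]
Wherever $u_j=1$ for some $j\in P_i$, \eqref{eq:inv} gives $\bar v_j\ge1/2$, and so $\Phi_i\ge\gamma/4$. Everywhere else $\Phi_i\ge0$. By \eqref{eq:dist}, $u$ is a candidate. Proposition~\ref{prop:local} shows that \eqref{eq:prog} is feasible and that $v_i\ge u_i-(k_i+1)\delta$. Hence \eqref{eq:inv} persists whether or not $i$ makes a revision. The algorithm therefore cannot return \texttt{False}.
\end{proof}

The error in \eqref{eq:inv} grows only with a subsystem's own revisions. Errors of its partners are absorbed by the penalty and are not passed on. For this reason the accuracy, and with it the degree, does not depend on $N$. From now on, Algorithm~\ref{alg} is run with the degrees $(d^\star,D^\star)$.

\subsection{Completeness for parameterized contracts}

The contracts in \cite{tpd} are not required to have a margin. However, they are certified by a strict barrier inequality \cite[Eq.~(6)]{tpd}, and this produces one.

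\begin{proposition}\label{prop:barrier}
Let $g,H,a',\epsilon_0>0$, and suppose that $[X_i^0]_{2g}\subseteq\Q_i$ for all $i$. Let $h_i(x_i)$ be $C^1$ functions with $|\nabla h_i|\le H$ on $\Q_i$, whose sets $\mathcal C_i=\{h_i\ge0\}$ satisfy $X_i^0\subseteq\mathcal C_i\subseteq\Q_i$. Assume that
\[
\nabla h_i\cdot F_i+a'h_i\ge\epsilon_0\quad\text{whenever }x_i\in\Q_i\text{ and }x_j\in\mathcal C_j\text{ for all }j\in N(i).
\]
Then there are compatible contracts of radius $0$ and margin
\[
\eta_0=\min\Big\{1,\ g,\ \frac c{2H},\ \frac{\epsilon_0}{4H(L+1)}\Big\},\qquad c=\frac{\epsilon_0}{2a'+2(M+1)/g}.
\]
\end{proposition}
\begin{proof}
Put $\psi_i=h_i-c\min\{1,\dist(\cdot,X_i^0)/g\}$ and $S_i=\{\psi_i\ge0\}\subseteq\mathcal C_i$. Then (C1) holds.

For (C2), let $y\in S_i$ and $|y'-y|\le\eta_0$. If $\dist(y,X_i^0)\le g$, then $y'\in[X_i^0]_{2g}\subseteq\Q_i$. Otherwise $h_i(y)\ge c$. Up to a first zero of $h_i$, the segment from $y$ to $y'$ lies in $\Q_i$, and $h_i$ falls along it by at most $H\eta_0\le c/2$. So there is no such zero, and $y'\in\mathcal C_i\subseteq\Q_i$.

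For (C3), consider an admissible curve. Each parent state is within $\eta_0$ of $\mathcal C_j$, and $|\dot x_i|\le M+1$. Where $\psi_i<0$ we have $h_i<c$. At almost every such time,
\[
\frac{d}{dt}\psi_i\ge\epsilon_0-a'c-H(L+1)\eta_0-\frac{c(M+1)}g\ge\frac{\epsilon_0}4>0 .
\]
Since $\psi_i$ is absolutely continuous along the curve, it cannot become negative.
\end{proof}

\begin{corollary}\label{cor:tpd}
Let Assumption~\ref{ass} hold, and let $X_i^0\subset\operatorname{int}\Q_i$ for all $i$. Suppose that there are iAGCs that satisfy \eqref{eq:compat} and are certified by \cite[Eq.~(6)]{tpd}, for some choice of level-set templates, gain and degrees. Then, on every connectivity graph, running Algorithm~\ref{alg} with $r=0$ and $\eta=1,\frac12,\frac14,\dots$ returns \texttt{True} after finitely many local programs.
\end{corollary}
\begin{proof}
By \cite[Prop.~2]{tpd} and \eqref{eq:compat}, the certificates satisfy the inclusions and the inequality of Proposition~\ref{prop:barrier}. The constants $g$ and $H$ exist by compactness. By Theorem~\ref{thm:main}, every run terminates, and a run with $\eta\le\eta_0$ returns \texttt{True}.
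\end{proof}

\begin{remark}[Interpreting \texttt{False}]
Under the hypotheses of Corollary~\ref{cor:tpd} on the sets, \texttt{False} at the margin $\eta_0$ excludes all compatible certificates of \cite{tpd} with gain $a'$, slack $\epsilon_0$ and gradients bounded by $H$. The formula for $\eta_0$ does not involve $N$.

The gradient bound can be removed in principle. For rational polynomial data and fixed degrees, those certificates form a first-order definable set. By Tarski's theorem \cite{tarski}, some computable function of the input length bounds $H$ for at least one certificate, if any exists. With this $H$, a single run has all three properties of \cite[Prop.~5]{tpd} on every graph. This value of $H$ depends on $N$ and is of theoretical interest only. We do not decide the existence of arbitrary contracts with zero margin.
\end{remark}

\subsection{Completeness with respect to safety}

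A safe system may have no contracts of radius $0$, because such contracts ignore correlations between neighbors. We now show that a bounded radius suffices for the following class.

\begin{definition}\label{def:settle}
Let $T,\mu>0$. The interconnected system is \emph{$(T,\mu)$-settling} if there are nonempty closed sets $R_i$ with $[R_i]_\mu\subseteq\Q_i$ and the following property. Every solution from $X^0\cup\Pi_i[R_i]_\mu$ stays in $B$ on $[0,2T]$ and lies in $\Pi_iR_i$ on $[T,2T]$.
\end{definition}

For example, $R_i$ may be a small ball around the $i$th component of an attracting equilibrium. The sets $R_i$ may also contain persistent oscillations. They need not be invariant, and the algorithm does not know them. No small-gain condition is imposed, and the subsystems need not be stable in isolation.

\begin{theorem}\label{thm:safety}
Let Assumption~\ref{ass} hold, let the system be $(T,\mu)$-settling, and let
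\begin{equation}\label{eq:radius}
r\ge15LT+\ln\Big(e+\frac{64MT}\mu\Big),\qquad0<\eta\le\frac{\mu e^{-2LT}}{16(1+T)} .
\end{equation}
\begin{enumerate}
\item If the system is safe with clearance $\mu$, then it has compatible contracts of radius $r$ and margin $\eta$.
\item If Algorithm~\ref{alg} returns \texttt{True}, then the system is safe. If it returns \texttt{False}, then some solution from $X^0$ has $\dist(x_i(t),\Q_i^c)<\mu$ for some $i$ and $t$.
\end{enumerate}
For the least $r$ and the largest $\eta$ in \eqref{eq:radius}, the algorithm solves $O(N)$ programs of size $O(1)$. The implied constants depend only on $T$, $\mu$ and the local constants.
\end{theorem}
\begin{proof}
Claim 2) and the count follow from Claim 1) and Theorem~\ref{thm:main}. We prove Claim 1).

Extend $F$ from $B$ to the whole space by composing it with the projection onto $B$. The bounds $M$ and $L$ then hold everywhere. This changes neither the solutions in Definition~\ref{def:settle} on $[0,2T]$ nor, once (C2) holds, the admissible curves. Let $\phi_t$ be the resulting flow. Let $\varphi_t^i$ be the flow of $\dot z=\bF_i(z,0)$, in which all states outside $A_i$ are frozen at $0$. Put
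\[
\Lambda=e^{2LT},\qquad\sigma=4MTe^{-r},\qquad\kappa=\frac\mu{8T}.
\]
By \eqref{eq:radius},
\begin{equation}\label{eq:small}
\sigma\le\Lambda\sigma\le\frac\mu{16},\qquad2M\Lambda e^{-r}\le\frac\kappa4,\qquad\Lambda\eta\le\min\Big\{\frac\mu4,\frac\kappa2\Big\}.
\end{equation}
By Gr\"onwall's inequality, $\varphi_t^i$ is $\Lambda$-Lipschitz in the norm $\max_j|x_j|$ for $0\le t\le2T$.

\emph{Step 1: propagation.} Let $y$ and $y'$ be curves of window states on $[0,2T]$. Suppose that both satisfy \eqref{eq:sys} at the nodes of $A_i^{r-1}$, and that they agree at these nodes at time $0$. Set $E_k(t)=\max_{j\in A_i^k}|y_j(t)-y_j'(t)|$. Then $E_k(t)\le L\int_0^tE_{k+1}$ for $k<r$. If $E_r\le E$ throughout, iteration gives
\[
|y_i(t)-y_i'(t)|\le E\,\frac{(2LT)^r}{r!}\le E\Big(\frac{2eLT}r\Big)^r\le Ee^{-r},
\]
because $r\ge15LT\ge2e^2LT$. Taking $E=4MT$ and $E=\Lambda b$, respectively, gives two estimates for $0\le t\le2T$.
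\begin{enumerate}
\item[(E1)] If $x$ and $x'$ have the same window state $z_i$, then $\phi_t(x)_i$ is within $\sigma$ of both $\phi_t(x')_i$ and $\varphi_t^i(z_i)_i$.
\item[(E2)] If $z$ and $z'$ agree on $A_i^{r-1}$ and differ by at most $b$ at every other node, then $|\varphi_t^i(z)_i-\varphi_t^i(z')_i|\le\Lambda e^{-r}b$.
\end{enumerate}

\emph{Step 2: the guarantee sets.} Define
\[
c_i(t,x_i)=\begin{cases}\mu-\dist(x_i,\Q_i^c),&t<T,\\ \dist(x_i,R_i),&t\ge T.\end{cases}
\]
This function is $1$-Lipschitz in $x_i$. It is nondecreasing in $t$ because $[R_i]_\mu\subseteq\Q_i$. Let
\[
V_i(z)=\sup_{0\le t\le2T}\big\{c_i(t,\varphi_t^i(z)_i)+\kappa t\big\},\qquad S_i=\{z:V_i(z)\le\mu/2\}.
\]
The function $V_i$ is $\Lambda$-Lipschitz. Hence $S_i$ is closed, and $V_i\le3\mu/4$ on $[S_i]_\eta$. The term $t=0$ then gives $\dist(x_i,\Q_i^c)\ge\mu/4$ on $[S_i]_\eta$, which proves (C2).

Any $z\in Z_i^0$ is the window state of some $x\in X^0$. Clearance and settling give $c_i(t,\phi_t(x)_i)\le0$ on $[0,2T]$. By (E1), $V_i(z)\le\sigma+\mu/4\le\mu/2$. This proves (C1).

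\emph{Step 3: the end of the horizon.} Let $x$ satisfy $z_j\in[S_j]_\eta$ for all $j\in A_i$. The term $t=T$ in $V_j$, together with (E1) at node $j$, gives
\[
\dist(\phi_T(x)_j,R_j)\le3\mu/4+\sigma\le\mu,\qquad j\in A_i .
\]
Choose $x'$ equal to $\phi_T(x)$ on $A_i$, with $x_k'\in R_k$ for $k\notin A_i$. Then $x'\in\Pi_k[R_k]_\mu$, so $\phi_T(x')_i\in R_i$. By (E1), this point is within $\sigma$ of $\phi_{2T}(x)_i$, which in turn is within $\sigma$ of $\varphi_{2T}^i(z_i)_i$. Thus
\begin{equation}\label{eq:end}
\dist(\varphi_{2T}^i(z_i)_i,R_i)\le2\sigma\le\mu/8 .
\end{equation}

\emph{Step 4: invariance.} Let $x$ be as in Step 3, write $z=z_i$, and suppose that $V_i(z)\ge\mu/2$. For $0<s<T$,
\[
V_i(\varphi_s^i(z))=\sup_{0\le t\le2T}\big\{c_i(t,\varphi_{t+s}^i(z)_i)+\kappa t\big\}.
\]
The terms with $t+s\le2T$ are at most $V_i(z)-\kappa s$, by the monotonicity of $c_i$. The other terms have $t>T$, and by \eqref{eq:end} they are at most $\mu/8+Ms+\mu/4$. For all small $s$ we conclude that
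\begin{equation}\label{eq:decrease}
V_i(\varphi_s^i(z))\le V_i(z)-\kappa s .
\end{equation}

The vectors $\bF_i(x)$ and $\bF_i(z,0)$ agree on $A_i^{r-1}$ and differ by at most $2M$ at each other node. Also $\varphi_s^i(z)=z+s\bF_i(z,0)+o(s)$. For any $f$ with $|f-\bF_i(x)|\le\eta$, (E2), \eqref{eq:decrease} and \eqref{eq:small} give
\[
V_i(z+sf)\le V_i(\varphi_s^i(z))+(2M\Lambda e^{-r}+\Lambda\eta)s+o(s)\le V_i(z)-\frac\kappa4s+o(s).
\]
Along an admissible curve, $V_i(z_i(t))$ is therefore absolutely continuous, with a negative derivative at almost every time when it is at least $\mu/2$. It cannot rise above $\mu/2$. This proves (C3).
\end{proof}

\section{Examples}

\subsection{A ring on which level negotiation does not stop}\label{sec:ex1}

Consider a directed ring of $N\ge2$ subsystems,
\[
\dot x_i=-x_i+2x_{i-1}^2,\qquad y_i=x_i,\qquad X_i^0=[-\tfrac18,\tfrac18],\qquad\Q_i=[-1,1].
\]
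Apply \cite[Alg.~4]{tpd} with gain $1$ and the templates $1-x_i^2$ and $1-y_{i-1}^2$. Guarantees are then intervals $[-b,b]$, and assumptions are intervals $[-s,s]$. A constant input shows that $2s^2\le b$ is necessary. Conversely, for $h=b^2-x^2$ and input $w$,
\[
\dot h+h=(x-2w^2)^2+4(s^2+w^2)(s^2-w^2)+b^2-4s^4 .
\]
So a positive multiple of $h$ is a certificate whenever $2s^2<b$ and $b\ge1/8$.

If optimal levels are computed exactly, as infima, the safe regions therefore shrink according to $b_0=1$ and $b_{k+1}=s_k=\sqrt{b_k/2}$. Every $b_k$ exceeds $1/2$. Any guarantee that is valid for the assumption $s_k$ has $b\ge2s_k^2=b_k>s_k$, so the compatibility test never succeeds. Hence that algorithm does not return \texttt{True} after finitely many steps. The same holds for \cite[Alg.~5]{tpd}, which reduces to it here.

Nevertheless, the sets $S_i=[-\frac14,\frac14]$ are compatible contracts of radius $0$ and margin $1/20$. Indeed, along an admissible curve $|x_{i-1}|\le0.3$. Thus $\dot x_i\le-0.25+0.18+0.05<0$ when $x_i\ge1/4$, and $\dot x_i\ge0.2$ when $x_i\le-1/4$. By Theorem~\ref{thm:main}, Algorithm~\ref{alg} with $r=0$ and $\eta=1/20$ returns \texttt{True} for every $N$.

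\subsection{A ring that no disjoint grouping can certify}\label{sec:ex2}

Consider a ring of $N\ge3$ subsystems with $y_i=x_i=(\alpha_i,\beta_i)$ and
\[
\dot\alpha_i=-\alpha_i-2\beta_{i-1}+\tfrac14\beta_i^2,\qquad\dot\beta_i=-\beta_i+2\alpha_{i+1}.
\]
Let $X_i^0=[-\frac12,\frac12]^2$ and $\Q_i=[-1,1]^2$. Put $J_i=|(\beta_{i-1},\alpha_i)|$ and $J=\max_iJ_i$. Then
\[
\tfrac12\tfrac{d}{dt}J_i^2=-J_i^2+\tfrac14\alpha_i\beta_i^2 .
\]
At a maximizing index, the right side is at most $-\frac34J^2$ as long as $J\le1$. Solutions from $X^0$ thus satisfy $J(t)\le e^{-3t/4}/\sqrt2$, so the system is safe with clearance $1/4$. It is also $(2,1/4)$-settling with $R_i=[-\frac14,\frac14]^2$, since $[R_i]_{1/4}\subseteq X_i^0$ and $e^{-3/2}/\sqrt2<1/4$. By Theorem~\ref{thm:safety}, it is certified by $O(N)$ programs whose size does not depend on $N$.

Now partition the ring into at least two groups, as proposed in \cite[Remark~1]{tpd}. Suppose that the groups have iAGCs that hold and satisfy \eqref{eq:compat}. Some consecutive nodes $i-1$ and $i$ belong to different groups. Let $\bar\alpha$ be the supremum of $|\alpha_i|$ over the trajectories of the group of $i$ that start in its initial set and obey its assumption. Define $\bar\beta$ in the same way for $|\beta_{i-1}|$. Both numbers lie in $[1/2,1]$.

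By compatibility, any value attained by one of these variables may be applied as a constant input to the other group. A constant input $\alpha_i$ drives $\beta_{i-1}$ to $2\alpha_i$, so $\bar\beta\ge2\bar\alpha\ge1$. Since $|\beta_i|\le1$, a constant input $\beta_{i-1}$ gives $\bar\alpha\ge2\bar\beta-1/4\ge7/4$. This contradicts $\bar\alpha\le1$. Whatever the shapes of the sets, disjoint grouping can therefore succeed only by merging all $N$ subsystems.

\section{Conclusions}

We have given a contract negotiation scheme for closed-loop polynomial systems with compact safe regions. It terminates on every connectivity graph and certifies safety whenever compatible invariant guarantee sets with a prescribed margin exist. For settling systems, overlapping contracts make it complete with respect to safety with a prescribed clearance. Under uniform local bounds and fixed margin or settling parameters, the number of programs is linear in the number of subsystems and their size is bounded.

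These guarantees are theoretical, and we report no numerical experiments. The exponents in the bounds grow with the window dimension. The local programs involve the states of the parents and not only their outputs, and on acyclic graphs the single pass of \cite{tpd} is much cheaper when its templates suffice. Sharper degree bounds and the joint synthesis of feedback laws remain open.

\end{document}
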